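# Training with Quantized Weights at the Optimal Grid Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Keeping a model's weights on a quantization grid throughout training saves memory and communication, but raises the question of how fine the grid must be. For smooth Polyak–Łojasiewicz (PL) objectives with condition number $\kappa$, Markov, Vladu, Guo and Alistarh compare quantized SGD with the best point of a randomly shifted grid of spacing $\delta_\star$. Their method trains on a grid of spacing about $\eta\delta_\star/(16\kappa^2)$, where $\eta\le1$ tends to zero as the noise grows or the target error shrinks. We show that spacing $\delta_\star/(15\kappa)$ suffices, independently of the noise and the target error, provided the dimension exceeds a logarithmic threshold. Our method uses one stochastic gradient per step, and the quantized weights are its only data-dependent state. This spacing is optimal up to a constant, even among algorithms with exact gradients, unlimited memory and exponentially many steps. For strongly convex objectives, the optimal spacing in high dimension is instead $\Theta(\delta_\star/\sqrt\kappa)$. When $\kappa$ is bounded, our dependence of the step count on the noise is also optimal.

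## 1 Introduction

The weights of a large model account for much of the memory and communication cost of training it. Markov et al. [1] address this in their QSDP system by quantizing the weights. They model training as SGD followed, at every step, by rounding to a randomly shifted grid of spacing $\delta$.

Their main theorem concerns a $\beta$-smooth, $\alpha$-PL function, with $\kappa=\beta/\alpha$ and gradient variance $\sigma^2$. It states that the iteration comes within $\varepsilon$ of the best point of a coarser shifted grid, of spacing $\delta_\star$, when

$$
\delta=\frac{\eta\,\delta_\star}{\lceil16\kappa^2\rceil},\qquad
\eta=\min\Big\{\frac{3\alpha\varepsilon}{10\sigma^2},\,1\Big\},\qquad
T=O\Big(\frac\kappa\eta\ln\frac\Delta\varepsilon\Big). \tag{1}
$$

Here $T$ is the number of steps and $\Delta$ is the initial error. Each weight therefore carries about $2\log_2\kappa+\log_2(1/\eta)+4$ more bits than the benchmark does. This overhead is unbounded, and tuning the step size cannot remove its dependence on the noise (Section 3). The usual remedy is a high-precision buffer, which gives up much of the saving.

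**Contribution.** We determine the necessary overhead up to an additive constant. It is $\log_2\kappa$ bits per weight, and no buffer is needed to attain it.

| Objective | Sufficient $\delta/\delta_\star$ in [1] | Sufficient here | Insufficient for every algorithm |
|---|---|---|---|
| PL, unique minimizer | $\eta/\lceil16\kappa^2\rceil$ | $1/(15\kappa)$ | $2600/\kappa$ |
| Strongly convex | $\eta/\lceil16\kappa^2\rceil$ | $1/(27\sqrt\kappa)$ | $30/\sqrt\kappa$ |

In dimension $n$, the two lower bounds hold for up to $e^{\Omega(n)}$ and $e^{\Omega(n/\kappa)}$ queries, respectively.

Our algorithm pools the last ternary digit of every weight into a register, where it averages gradients for one block of coordinates at a time. The PL lower bound comes from a function whose only route to the optimum starts inside a hole of the grid.

We also show that comparison with the best grid point needs a hypothesis that [1] leaves implicit, such as uniqueness of the minimizer. Without it, their statement fails, and no efficient algorithm achieves it with a dimension-free ratio $\delta/\delta_\star$.

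## 2 Related Work

The error floor of SGD with stochastically rounded weights was analyzed by Li et al. [2], Li and De Sa [3], and Yang et al. [4]. In these results the floor grows with the gradient noise. Xia et al. [5] treat rounded gradient descent under the PL condition, and Kim and Park [6] prove lower bounds for that particular iteration. With exact gradients, Xu et al. [7] obtain a floor of order $\beta^2n\delta^2$ on the squared gradient norm, and show that it is tight for their method.

A second line of work keeps additional state. SDP4Bit [8] weakens the assumptions of QSDP, but maintains high-precision master weights. ECO [9] removes the master weights, and reaches a floor of order $\beta^2n\delta^2$ on the squared gradient norm using an unquantized momentum vector. Under the PL condition such a floor corresponds to $\delta\asymp\delta_\star/\kappa$. This scale was therefore already within reach without noise, or with a full-size accumulator. To our knowledge, it was not known to be attainable with noisy gradients from the weights alone, nor to be a barrier for all algorithms.

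The closest work in technique is that of Wu, Wang and Deng [10], who settle the memory–sample trade-off for Gaussian mean estimation. They reuse a workspace across groups of coordinates, and prove that the resulting logarithmic loss in samples is necessary. Our register is also reused in this way. In our setting, however, writing to memory moves the query point of an unknown non-convex function, the gradients are unbounded, and the noise has only two moments. Our lower bound on the number of steps is a reduction to their Fisher information inequality. We include a short proof of that inequality based on the information cost of Braverman, Garg and Woodruff [11].

We also use several standard tools: random block updates [12], truncation, restarts, the one-time pad, and the hiding of a random direction from an oracle [13]. Block updates are used to save optimizer memory in [14].

## 3 Background and Motivation

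### 3.1 Grids and Quantizers

All norms are Euclidean unless marked. Write $f^*=\min f$ and $\mathcal G_\delta=\bigcup_{r\in\mathbb R}(\delta\mathbb Z^n+r\mathbf 1)$. The benchmark of [1] is

$$
f_{\delta_\star}=\mathbb E_r\inf_{x\in\delta_\star\mathbb Z^n+r\mathbf 1}f(x),\qquad r\sim\mathrm{Unif}[-\delta_\star/2,\delta_\star/2).
$$

Their quantizer $Q^{\rm w}_\delta$ returns the nearest point of $\delta\mathbb Z^n+r\mathbf 1$ for a uniformly random shift $r$. Each coordinate of its error is uniform on an interval of length $\delta$ centered at zero. Hence it is unbiased, and

$$
\mathbb E\|Q^{\rm w}_\delta(x)-x\|^2=n\delta^2/12\quad\text{for every }x. \tag{2}
$$

(The variance formula in [1, Lemma 5] is the one for the quantizer that does not add the shift back.)

Our algorithm uses ordinary stochastic rounding $Q_h$, which sends each coordinate independently to a neighboring point of $h\mathbb Z$, without bias. It leaves points of $h\mathbb Z$ fixed. In each coordinate its error is at most $h$ and its variance is at most $h^2/4$.

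### 3.2 The Noise Floor of Rounded SGD

The following calculation is a version of an effect observed in [2, 4]. Let $f(x)=\frac\alpha2\|x\|^2$, with additive gradient noise of variance $\sigma^2$. Run $x_{t+1}=Q^{\rm w}_\delta(x_t-\gamma_tg(x_t))$ with any deterministic step sizes. By (2), $D_t=\mathbb E\|x_t\|^2$ satisfies

$$
D_{t+1}=(1-\alpha\gamma_t)^2D_t+\gamma_t^2\sigma^2+n\delta^2/12 .
$$

Put $D=\sigma\delta\sqrt{n/12}/\alpha$. If $D_t\ge D$, then minimizing over $\gamma_t$ gives $D_{t+1}\ge D-\alpha^2D^2/\sigma^2+n\delta^2/12=D$. Starting from $D_0\ge D$, the expected error never falls below $\sigma\delta\sqrt{n/48}$. A grid that is independent of $\sigma$ thus requires a different update rule.

### 3.3 The Role of a Unique Minimizer

The proof in [1] applies quadratic growth at two points with respect to the same minimizer. This is justified when the minimizer is unique. In general the conclusion can fail.

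Take $f(x)=(x_1+50x_2)^2/5002$ with exact gradients. Then $\alpha=\beta=\eta=1$ and $\delta=\delta_\star/16$. Every shifted coarse grid has a point with $|x_1+50x_2|\le\delta_\star/2$, so $5002f_{\delta_\star}\le\delta_\star^2/4$. Each gradient step lands on the line $f=0$ and is then quantized. The triangle inequality in $L^2$ gives

$$
5002\,\mathbb Ef(x_t)\ge49^2\delta^2/12>3\delta_\star^2/4\qquad\text{for all }t\ge1 .
$$

We therefore prove an absolute error bound for all PL functions, and deduce the comparison with $f_{\delta_\star}$ when the minimizer is unique.

## 4 Quantized Weights with Optimal Resolution

### 4.1 Background and Assumptions

**Definition 1 (grid method).** A *$\delta$-grid method* draws a public random string $\omega$, independent of the gradient noise, which determines shifts $r_0,\dots,r_T$. It chooses $x_0$ from $\omega$ and a given point $x_{\rm in}$, and then iterates

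$$
x_{t+1}=\Phi_t\big(x_t,\,g(x_t),\,\omega\big),
$$

with $x_t\in\delta\mathbb Z^n+r_t\mathbf 1$ for every $t$.

The iteration of [1] has this form. The clock and $\omega$ are free, but everything learned about $f$ must be held in $x_t$. Our method uses $r_t=0$.

**Analytical Assumptions.**

1. Each oracle call at $x$ returns a fresh sample $g(x)$ whose law depends only on $x$, with $\mathbb Eg(x)=\nabla f(x)$ and $\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2$.
2. $f$ is $\beta$-smooth, meaning that $\nabla f$ is $\beta$-Lipschitz.
3. $f$ is $\alpha$-PL, meaning that $\frac12\|\nabla f(x)\|^2\ge\alpha(f(x)-f^*)$ for all $x$.

The method is given $\alpha,\beta,\sigma$ and a bound $\Delta\ge f(x_{\rm in})-f^*$.

### 4.2 Main Theoretical Results

For $\delta_\star>0$ and $\varepsilon\ge0$, define

$$
\bar\varepsilon=\varepsilon+\frac{\alpha n\delta_\star^2}{24},\qquad B=1+\frac{\sigma^2}{\alpha\bar\varepsilon}.
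$$

**Theorem 2 (main theorem).** *Suppose Assumptions 1–3 hold and $n\ge42+6\ln B$. Let $L\ge3$ be an odd integer, and let $\delta\le\delta_\star/(5L\kappa)$. There is a $\delta$-grid method which, after*

$$
T=O\Big(\kappa\ln\big(2+\Delta/\bar\varepsilon\big)+\kappa B\,(1+\log_LB)\Big)
$$

*steps, satisfies $\mathbb Ef(x_T)\le f^*+\bar\varepsilon$. If $f$ has a unique minimizer, then*

$$
\mathbb Ef(x_T)\le f_{\delta_\star}+\varepsilon .
$$

**Discussion.** With $L=3$ we may take $\delta=\delta_\star/(15\kappa)$, which is coarser than (1) for all parameter values. The choice $\varepsilon=0$ is allowed, so the benchmark itself is reached in finitely many steps. In the noise term of $T$, the factor $\ln(\Delta/\varepsilon)$ of (1) is replaced by $1+\log_LB$. This factor is bounded once $L$ is any fixed positive power of $B$.

Unbiased gradient compression only adds variance, so it no longer affects the weight grid.

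**Corollary 3 (gradient quantization).** *If each stochastic gradient passes through a fresh unbiased quantizer of variance at most $\sigma_\nabla^2$, then Theorem 2 holds for the same $\delta$, with $\sigma^2+\sigma_\nabla^2$ in place of $\sigma^2$.*

Convexity permits a coarser grid still.

**Theorem 4 (strongly convex objectives).** *Suppose in addition that $f$ is $\alpha$-strongly convex and $n\ge42+6\ln(B+\kappa)$. Then the conclusions of Theorem 2 hold for every $\delta\le\delta_\star/(9L\sqrt\kappa)$, with*

$$
T=O\Big(\big(\kappa\ln(2+\Delta/\bar\varepsilon)+B\big)\big(1+\log_L(B+\kappa)\big)\Big).
$$

The lower bounds on resolution apply to a much wider class. A *$q$-query algorithm on $\mathcal G_\delta$* is any randomized algorithm, with unlimited memory, that adaptively obtains the exact values of $f$ and $\nabla f$ at $q$ points of $\mathcal G_\delta$ and outputs the last of these points, $\hat x$. This includes grid methods run with exact gradients. It also includes methods that keep master weights or momentum, as long as the model they evaluate and return lies on the grid.

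**Theorem 5 (optimality of the resolution).** *Let $n\ge2$ and $0<\alpha\le\beta$, and fix a $q$-query algorithm on $\mathcal G_\delta$.*

*(a) If $\delta\ge2600\,\delta_\star/\kappa$ and $q\le\frac12e^{n/32}$, then some $\beta$-smooth, $\alpha$-PL function with a unique minimizer has $\mathbb Ef(\hat x)\ge f_{\delta_\star}+\alpha n\delta_\star^2$.*

*(b) If $\delta\ge30\,\delta_\star/\sqrt\kappa$ and $q\le\frac12\exp\big(n\delta^2/(50\delta_\star^2)\big)$, then the same inequality holds for some $\beta$-smooth, $\alpha$-strongly convex function.*

*(c) For any $\delta>0$ and $q$ as in (b), some convex, $\beta$-smooth, $\beta$-PL function has $\mathbb Ef(\hat x)\ge f_{\delta_\star}+\beta n\delta^2/400$.*

Parts (a) and (b) match Theorems 2 and 4. In absolute terms, the best error one can guarantee for PL functions on a grid of spacing $\delta$, short of exponential time, is $\Theta(\kappa\beta n\delta^2)$. Part (c) shows that without uniqueness, no dimension-free ratio $\delta/\delta_\star$ works in polynomial time, even when $\kappa=1$.

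Finally, the logarithm in the step count cannot be removed.

**Theorem 6 (number of steps).** *There are absolute constants $c_0,B_0>0$ with the following property. Let $\kappa\ge3$, $b=\sigma^2/(\alpha\varepsilon)\ge B_0$ and $n\ge\ln b$. Suppose a $\delta$-grid method with $x_{\rm in}=0$ achieves $\mathbb Ef(x_T)\le f^*+\varepsilon$ for every $\alpha$-strongly convex $f$ with $f(0)-f^*\le40\varepsilon$, under Assumptions 1 and 2. Then*

$$
T\ge c_0\,b\left(1+\frac{\ln b}{\ln\big(2+\delta^{-1}\sqrt{\varepsilon/(\alpha n)}\big)}\right).
$$

Apply this with $\bar\varepsilon$ in place of $\varepsilon$. For fixed $\kappa\ge3$, $\varepsilon=O(\alpha n\delta_\star^2)$ and $\delta=\delta_\star/(5L\kappa)$, it gives $T=\Omega(B(1+\log_LB))$. This matches Theorem 2 for every $L$.

### 4.3 Analysis Overview

A gradient step of size $1/\beta$ reduces the error by a $1/\kappa$ fraction, while rounding to spacing $h$ adds $O(\beta nh^2)$. The resulting floor is $O(\kappa\beta nh^2)$. The benchmark lies at least $\alpha n\delta_\star^2/24$ above $f^*$, which suggests $h\asymp\delta_\star/\kappa$.

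With noise, such a long step needs an average of about $B$ gradients, and so an accumulator with about $\log B$ digits per coordinate. One digit from every weight provides accumulators for a $1/\log B$ fraction of the coordinates. Two obstacles remain.

First, these digits are part of the query point. The perturbation they cause depends on the active block, and the resulting gradient error could concentrate on that block. We mask the digits with a public random pad, which makes the perturbation independent of both the block and the stored data.

Second, the register is finite and the gradients are not bounded. We spend one sample testing whether the gradient is large. If it is, a single sample is accurate enough. If it is not, truncation introduces little bias.

For the PL lower bound, we start from a radial function with a rounded conical tip, placed in a hole of the grid. We then open a descending cone from the tip in a random direction. The new function is PL, but a grid query detects the cone only with exponentially small probability.

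## 5 The Algorithm

### 5.1 Overview

Set

$$
h=L\delta,\qquad s^2=\sigma^2+\frac{\beta^2nh^2}{12},\qquad \nu=\frac s{\sqrt n},\qquad I=\big\lceil\log_4(2+6\Delta/\bar\varepsilon)\big\rceil .
$$

The remaining parameters depend on the theorem.

| | $K_0$ | Step size $\gamma$ | Batch size $k$, given $K$ |
|---|---|---|---|
| Theorem 2 | $\lceil48B\rceil$ | $1/\beta$ | $K$ |
| Theorem 4 | $\lceil48(B+\kappa)\rceil$ | $1/(5\beta)$ | $\lceil K/\kappa\rceil$ |

The logical state consists of coarse weights $w\in h\mathbb Z^n$ and a register $a$. Initially $w=Q_h(x_{\rm in})$ and $a=0$. The algorithm runs phases $i=I-1,\dots,0$. Phase $i$ uses

$$
K=\lceil2^{-i}K_0\rceil,\qquad m=\lceil6\log_L(43K)\rceil,\qquad N=\lceil40\kappa m\rceil,\qquad\Lambda=6s\sqrt K .
$$

It splits the coordinates into $m$ blocks of size at most $d=\lceil n/m\rceil$. It draws $N'$ uniformly from $\{0,\dots,N-1\}$ and runs $N'$ epochs. It then idles for $(N-N')(k+1)$ steps, so that $T$ is deterministic. Below, $\Pi_J$ is the projection onto the coordinates of block $J$.

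> **One epoch** ($k+1$ steps, which observe stochastic gradients $Y_0,\dots,Y_k$).
>
> 1. Draw a uniformly random block $J$. Set $a=\bot$ if $\|Y_0\|>2\Lambda$, and $a=0$ otherwise.
> 2. For $j=1,\dots,k$: if $a\ne\bot$ and $\|Y_j\|\le8\Lambda$, add $Q_\nu(\Pi_JY_j)/\nu$ to $a$.
> 3. Within the last step, let $v=\Pi_JY_k$ if $a=\bot$, and $v=\nu a/k$ otherwise. Set $w\leftarrow Q_h(w-\gamma v)$ and $a\leftarrow0$.

All random choices are read from $\omega$.

### 5.2 Storing the Register in the Weights

Let $\mathcal D=\{-\frac{L-1}2,\dots,\frac{L-1}2\}$, with addition $\oplus$ modulo $L$. Every point of $\delta\mathbb Z^n$ can be written uniquely as $w+\delta e$ with $w\in h\mathbb Z^n$ and $e\in\mathcal D^n$. Lemma 8 gives, for each phase, an injection $\mathrm{enc}$ from register values to $\mathcal D^n$. The actual iterates are

$$
x_t=w_t+\delta\big(\mathrm{enc}(a_t)\oplus p_t\big)\quad(t<T),\qquad x_T=w_T, \tag{3}
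$$

where the pads $p_t$ are independent uniform elements of $\mathcal D^n$, read from $\omega$. Since $(w_t,a_t)$ can be decoded from $x_t$, $t$ and $\omega$, this is a $\delta$-grid method.

**Two variants.** One can instead store $\mathrm{enc}(a)$ next to $w$ and query at $w$. This takes the same $\log_2L$ bits per weight and needs no pads. The analysis below then applies with $e=0$, and uses smoothness only through the quadratic upper bound, which is the form assumed in [1].

If the condition on $n$ in Theorem 2 fails, replace $m$ by $\min\{m,n\}$. In the affected phases the blocks are single coordinates, and the register can be kept outside the weights in $O(\log(2B))$ bits in total.

## 6 Conclusion

Competing with the best point of a grid costs $\log_2\kappa+O(1)$ extra bits per weight under the PL condition, and $\frac12\log_2\kappa+O(1)$ under strong convexity. In high dimension, gradient noise affects only the running time. We have not determined the optimal joint dependence of the step count on $\kappa$ and $B$, since Theorem 6 is tight only for bounded $\kappa$. Our results are theoretical, and we have not evaluated the method experimentally.

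## References

[1] I. Markov, A. Vladu, Q. Guo, D. Alistarh. Quantized distributed training of large models with convergence guarantees. arXiv:2302.02390, February 2023.

[2] H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: a deeper understanding. NeurIPS, 2017.

[3] Z. Li, C. De Sa. Dimension-free bounds for low-precision training. NeurIPS, 2019.

[4] G. Yang, T. Zhang, P. Kirichenko, J. Bai, A. G. Wilson, C. De Sa. SWALP: stochastic weight averaging in low-precision training. ICML, 2019.

[5] L. Xia et al. On the convergence of the gradient descent method with stochastic fixed-point rounding errors under the Polyak–Łojasiewicz inequality. *Comput. Optim. Appl.* 90(3):753–799, 2025.

[6] N. Kim, S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845, 2026.

[7] S.-A. Xu, H. Li, J. Ma, Y. Cui. Beyond shadow weights: quantization-aware training as quantized-endpoint descent. arXiv:2609.21834, 2026.

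[8] J. Jia, C. Xie et al. SDP4Bit: toward 4-bit communication quantization in sharded data parallelism for LLM training. NeurIPS, 2024.

[9] M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: quantized training without full-precision master weights. arXiv:2601.22101, 2026.

[10] Z. Wu, Z. Wang, M. Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.

[11] M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. FOCS, 2020.

[12] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.

[13] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[14] Q. Luo, H. Yu, X. Li. BAdam: a memory efficient full parameter optimization method for large language models. NeurIPS, 2024.

[15] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.

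[16] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[17] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

## Appendix A. Convergence Proofs

### A.1 Overview

We first bound the benchmark from below and describe the gradient estimate that the register computes. We then bound the progress made in one phase, and iterate.

**Lemma 7.** *If $f$ satisfies Assumptions 2 and 3 and has a unique minimizer $x^*$, then $f_{\delta_\star}\ge f^*+\alpha n\delta_\star^2/24$.*

*Proof.* The PL condition implies $f(x)-f^*\ge\frac\alpha2\operatorname{dist}(x,\arg\min f)^2$; see [15] or [1, Lemma 8]. By (2), the expected squared distance from $x^*$ to $\delta_\star\mathbb Z^n+r\mathbf 1$ is $n\delta_\star^2/12$. ∎

The next two lemmas are proved in Section A.3.

**Lemma 8.** *If $m\le n$, the register takes at most $L^n$ values during a phase.*

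**Lemma 9.** *Let $Y_0,\dots,Y_k$ be i.i.d. with mean $\mu$ and $\mathbb E\|Y_j-\mu\|^2\le s^2$, where $1\le k\le K$. Put*

$$
\bar Y_j=Y_j\mathbf 1\{\|Y_j\|\le8\Lambda\},\qquad A=\frac1k\sum_{j=1}^kQ_\nu(\bar Y_j).
$$

*Let $\hat g=Y_k$ if $\|Y_0\|>2\Lambda$, and $\hat g=A$ otherwise. Then*

$$
\|\mathbb E\hat g-\mu\|^2\le\frac{s^2}K,\qquad\mathbb E\|\hat g-\mu\|^2\le\frac{\|\mu\|^2}8+\frac{2s^2}k .
$$

Let $e$ be uniform on $\mathcal D^n$, and define $\tilde f(w)=\mathbb Ef(w+\delta e)$. We have $\mathbb Ee=0$ and $\mathbb E\|\delta e\|^2\le nh^2/12$. Write $\zeta^2=\beta^2nh^2$.

**Lemma 10.** *Conditionally on the history before an epoch that starts at $w$, the result of the epoch is distributed as*

$$
w^+=Q_h(w-\gamma\Pi_J\hat g).
$$

*Here $\hat g$ is independent of $J$ and satisfies the bounds of Lemma 9 with $\mu=\nabla\tilde f(w)$. Moreover, $\|\mu-\nabla f(w)\|^2\le\zeta^2/12$.*

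*Proof.* The pad $p_t$ is independent of $J$, of $(w_t,a_t)$ and of all earlier gradients. Conditionally on these, $\mathrm{enc}(a_t)\oplus p_t$ is therefore uniform. The vector $w$ does not change during the epoch. So $Y_0,\dots,Y_k$ are independent copies of $g(w+\delta e)$, and they are independent of $J$.

Their mean is $\nabla\tilde f(w)$. Smoothness gives $\mathbb E\|\nabla f(w+\delta e)-\nabla f(w)\|^2\le\zeta^2/12$. This proves the last claim, and bounds the variance of $Y_j$ by $\sigma^2+\zeta^2/12=s^2$. Rounding acts coordinatewise, so the vector $v$ formed by the epoch is $\Pi_J\hat g$. ∎

### A.2 Progress per Phase

For Theorem 2, set $\varphi=f-f^*$ and $E=\bar\varepsilon/2$. The hypothesis on $\delta$ gives $\zeta^2\le\alpha^2n\delta_\star^2/25\le\alpha\bar\varepsilon$.

For Theorem 4, set $\varphi=\tilde f-\min\tilde f$ and $E=5\bar\varepsilon/12$. The hypothesis on $\delta$ gives $\beta nh^2\le\alpha n\delta_\star^2/81\le\bar\varepsilon/3$.

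**Lemma 11.** *In both cases, a phase that starts at $w$ ends at a point $w'$ with*

$$
\mathbb E\varphi(w')\le\frac{\varphi(w)}4+E+\frac{4s^2}{\alpha K}.
$$

*Proof.* Let $w^{(0)}=w,w^{(1)},\dots,w^{(N)}$ be the points obtained by running $N$ epochs. Then $\mathbb E\varphi(w')=\frac1N\sum_{j<N}\mathbb E\varphi(w^{(j)})$. In each epoch only the coordinates in $J$ need rounding, and $\mathbb E|J|=n/m$.

*The PL case.* Consider one epoch from a point $w$, and let $G=\nabla f(w)$. Apply smoothness with $\gamma=1/\beta$, and average over the rounding and over $J$:

$$
\mathbb Ef(w^+)\le f(w)+\frac1{2\beta m}\Big(\mathbb E\|\hat g-G\|^2-\|G\|^2+\frac{\zeta^2}4\Big).
$$

By Lemma 10, $\|\mu\|^2\le2\|G\|^2+\zeta^2/6$. Since $k=K$,

$$
\mathbb E\|\hat g-G\|^2\le2\,\mathbb E\|\hat g-\mu\|^2+\frac{\zeta^2}6\le\frac{\|G\|^2}2+\frac{\zeta^2}4+\frac{4s^2}K .
$$

The PL inequality now gives

$$
\mathbb E\varphi(w^+)\le\varphi(w)-\frac1{2\kappa m}\Big(\varphi(w)-\frac{\zeta^2}{2\alpha}-\frac{4s^2}{\alpha K}\Big).
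$$

Sum this over the $N$ epochs. The claim follows from $\varphi\ge0$, $2\kappa m/N\le1/4$ and $\zeta^2/(2\alpha)\le E$.

*The strongly convex case.* The function $\tilde f$ is $\alpha$-strongly convex and $\beta$-smooth. Let $\tilde x$ be its minimizer, and put $D(w)=\|w-\tilde x\|^2$. For one epoch,

$$
\mathbb ED(w^+)\le D(w)-\frac{2\gamma}m\langle\mathbb E\hat g,w-\tilde x\rangle+\frac{\gamma^2}m\mathbb E\|\hat g\|^2+\frac{nh^2}{4m}.
$$

Strong convexity gives $\langle\mu,w-\tilde x\rangle\ge\varphi(w)+\frac\alpha2D(w)$. With the bias bound and Young's inequality, this yields

$$
\langle\mathbb E\hat g,w-\tilde x\rangle\ge\varphi(w)-\frac{s^2}{2\alpha K}.
$$

Smoothness gives $\|\mu\|^2\le2\beta\varphi(w)$, so

$$
\mathbb E\|\hat g\|^2\le\frac94\|\mu\|^2+\frac{4s^2}k\le\frac92\beta\varphi(w)+\frac{4\kappa s^2}K .
$$

Substituting $\gamma=1/(5\beta)$, we obtain

$$
\mathbb ED(w^+)\le D(w)-\frac\gamma m\Big(\varphi(w)-\frac54\beta nh^2-\frac{2s^2}{\alpha K}\Big).
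$$

Sum this over the $N$ epochs. The claim follows from $0\le D\le2\varphi/\alpha$, $10\kappa m/N\le1/4$ and $\frac54\beta nh^2\le E$. ∎

*Proof of Theorems 2 and 4.* Since $43\cdot49\le3^7$, the assumption on $n$ implies $m\le n$ in every phase. By Lemma 8, the method (3) is well defined.

In the strongly convex case, Jensen's inequality and smoothness give $f\le\tilde f\le f+\beta nh^2/24$. Hence $|\varphi-(f-f^*)|\le\beta nh^2/24\le\bar\varepsilon/72$.

In both cases $\beta nh^2\le\bar\varepsilon$, so the initial point satisfies

$$
\mathbb E\varphi(Q_h(x_{\rm in}))\le\Delta+\frac{\beta nh^2}8+\frac{\beta nh^2}{24}\le\Delta+\frac{\bar\varepsilon}6 .
$$

In both cases we also have $K_0\ge48s^2/(\alpha\bar\varepsilon)$. Iterating Lemma 11 gives

$$
\mathbb E\varphi(x_T)\le4^{-I}\Big(\Delta+\frac{\bar\varepsilon}6\Big)+\sum_{i\ge0}4^{-i}\Big(E+\frac{4s^2\,2^i}{\alpha K_0}\Big)\le\frac{\bar\varepsilon}6+\frac{4E}3+\frac{\bar\varepsilon}6 .
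$$

The right side equals $\bar\varepsilon$ in the PL case and $8\bar\varepsilon/9$ in the strongly convex case. Thus $\mathbb Ef(x_T)\le f^*+\bar\varepsilon$ in both. When the minimizer is unique, Lemma 7 gives $f^*+\bar\varepsilon\le f_{\delta_\star}+\varepsilon$.

It remains to count steps. A phase takes $N(k+1)=O(\kappa mk)$ steps. Let $m_0=O(1+\log_LK_0)$ be the largest value of $m$.

In the PL case, a phase with $K=1$ takes $O(\kappa)$ steps, and every other phase has $K\le2^{1-i}K_0$. The total is $O(\kappa I+\kappa m_0K_0)$.

In the strongly convex case, $\kappa k\le\kappa+K$, and the total is $O(m_0(\kappa I+K_0))$. These are the stated bounds. ∎

Corollary 3 follows because a quantized stochastic gradient is unbiased and, by the law of total variance, has variance at most $\sigma^2+\sigma_\nabla^2$.

### A.3 Deferred Proofs

#### A.3.1 Proof of Lemma 8

The block $J$ is read from $\omega$, so a register value other than $\bot$ can be viewed as an element of $\mathbb Z^d$. It is a sum of at most $K$ terms, each of norm at most $8\Lambda/\nu+\sqrt n\le49\sqrt{Kn}$. Since $n\le dm$, we get $\|a\|_1\le dW$ with $W=49K^{3/2}\sqrt m$.

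The number of such integer vectors is at most $2^d\binom{\lfloor dW\rfloor+d}{d}\le(2e(W+1))^d$. Counting $\bot$ as well, and using $d\le2n/m$, the number of values is at most

$$
\big(273K^{3/2}\sqrt m\big)^d\le\big((43K)^3m\big)^{n/m}.
$$

The choice of $m$ gives $(43K)^3\le L^{m/2}$, and $m\le3^{m/2}\le L^{m/2}$. The count is therefore at most $L^n$. ∎

#### A.3.2 Proof of Lemma 9

Let $p=\Pr(\|Y_0\|>2\Lambda)$. Since $Y_0$ is independent of $Y_k$ and $A$,

$$
\mathbb E\hat g-\mu=(1-p)(\mathbb EA-\mu),\qquad
\mathbb E\|\hat g-\mu\|^2\le ps^2+(1-p)\,\mathbb E\|A-\mu\|^2 .
$$

*Case $\|\mu\|\le4\Lambda$.* On the event $\|Y_j\|>8\Lambda$ we have $\|Y_j-\mu\|\ge\|Y_j\|/2\ge4\Lambda\ge\|\mu\|$. It follows that, pointwise,

$$
\|\bar Y_j-\mu\|\le\|Y_j-\mu\|,\qquad\|\bar Y_j-Y_j\|\le\frac{\|Y_j-\mu\|^2}{2\Lambda}.
$$

The second inequality gives $\|\mathbb EA-\mu\|\le s^2/(2\Lambda)=s/(12\sqrt K)$. The first shows that $\bar Y_j$ has variance at most $s^2$. Rounding adds variance at most $n\nu^2/4=s^2/4$, so

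$$
\mathbb E\|A-\mu\|^2\le\frac{s^2}{144K}+\frac{5s^2}{4k}.
$$

Markov's inequality for $\|Y_0\|^2$ gives $ps^2\le(\|\mu\|^2+s^2)/(144K)$. Both claims follow.

*Case $\|\mu\|>4\Lambda$.* If $\|Y_0\|\le2\Lambda$, then $\|Y_0-\mu\|\ge\|\mu\|/2$. Hence $1-p\le4s^2/\|\mu\|^2$. Also $\|A-\mu\|\le8\Lambda+s+\|\mu\|\le4\|\mu\|$.

The bias is therefore at most $16s^2/\|\mu\|\le s/\sqrt K$. The mean squared error is at most $65s^2$, which is at most $\|\mu\|^2/8$ because $\|\mu\|\ge24s$. ∎

## Appendix B. Lower Bound Proofs

### B.1 Overview

Let $c=\frac\delta2(0,1,0,1,\dots)\in\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

**Lemma 12.** *For $n\ge2$ and $x\in\mathcal G_\delta$, we have $\|x-c\|\ge\|\Pi(x-c)\|\ge\delta\sqrt n/5$.*

*Proof.* Coordinates $2i-1$ and $2i$ of $\Pi(x-c)$ differ by an element of $\delta\mathbb Z+\delta/2$. Their squares thus sum to at least $\delta^2/8$. There are $\lfloor n/2\rfloor\ge n/3$ such pairs. ∎

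**Lemma 13.** *Let $f$ be a random function and $f_0$ a fixed one. Suppose that at each $x\in\mathcal G_\delta$ their values and gradients agree except with probability at most $1/(2q)$. Then every $q$-query algorithm run on $f$ satisfies $f(\hat x)=f_0(\hat x)$ with probability at least $1/2$.*

*Proof.* Fix the algorithm's coins and run it on $f_0$. By a union bound, with probability at least $1/2$ the two functions give the same replies at all $q$ queries of this run. On that event the run on $f$ is identical. ∎

In each construction below, averaging over the random function then yields a single function with the claimed expected error.

### B.2 Convex Objectives

*Proof of Theorem 5(b) and (c).* Let $\rho=\delta\sqrt n/10$, $v=Q_{\delta_\star}(c)$ and $z=\Pi(v-c)$. Define

$$
\mathcal C_0=\{y\perp\mathbf 1:\|y\|\le\rho\},\qquad
\mathcal C=\operatorname{conv}(\mathcal C_0\cup\{z\}),\qquad
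U(x)=\tfrac12\operatorname{dist}\big(\Pi(x-c),\mathcal C\big)^2 .
$$

Define $U_0$ in the same way from $\mathcal C_0$. With $y=\Pi(x-c)$, we have $\nabla U(x)=y-\operatorname{proj}_{\mathcal C}(y)$. So $U$ is convex and 1-smooth, and $\|\nabla U\|^2=2U$. Moreover, $U(c)=0$, and $U(v+r\mathbf 1)=0$ for every $r$.

Fix $x\in\mathcal G_\delta$. Then $\|y\|\ge2\rho$ by Lemma 12, so $U_0(x)\ge\rho^2/2$. Let $\hat y=y/\|y\|$. If $\langle\hat y,z\rangle\le\rho$, then $\mathcal C$ lies in the halfspace $\langle\hat y,\cdot\rangle\le\rho$. In that case $y$ projects to $\rho\hat y$ on both $\mathcal C$ and $\mathcal C_0$, so $U$ and $U_0$ have the same value and gradient at $x$. Since $\langle\hat y,z\rangle=\langle\hat y,v-c\rangle$, Hoeffding's inequality gives

$$
\Pr(\langle\hat y,z\rangle>\rho)\le\exp(-2\rho^2/\delta_\star^2)=\exp\big(-n\delta^2/(50\delta_\star^2)\big).
$$

Thus Lemma 13 applies.

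For (c), take $f=\beta U$. Then $f_{\delta_\star}=0$ and $\mathbb Ef(\hat x)\ge\beta\rho^2/4=\beta n\delta^2/400$.

For (b), take $f(x)=\frac\alpha2\|x-c\|^2+(\beta-\alpha)U(x)\ge0$. The corresponding $f_0$ is at least $\beta\rho^2/2$ on $\mathcal G_\delta$. Hence $\mathbb Ef(\hat x)\ge\beta n\delta^2/400\ge2\alpha n\delta_\star^2$. On the other hand,

$$
f_{\delta_\star}\le\mathbb E_rf(v+r\mathbf 1)\le\frac\alpha2\Big(n\delta_\star^2+\frac{n\delta_\star^2}{12}\Big)\le\alpha n\delta_\star^2 .\qquad∎
$$

### B.3 PL Objectives

Fix $0<\rho\le1/16$ and a unit vector $u$. Define

$$
H(y)=\begin{cases}\|y\|^2/(2\rho),&\|y\|\le\rho,\\ \|y\|-\rho/2,&\|y\|\ge\rho,\end{cases}
\qquad
\psi(t)=\begin{cases}0,&t\le0,\\ t^2/(2\rho),&0\le t\le\rho,\\ t-\rho/2,&t\ge\rho,\end{cases}
$$

and set

$$
\ell(y)=\langle u,y\rangle-\tfrac12H(y)+\tfrac94\rho,\qquad
F_0(y)=\tfrac12\|y\|^2+H(y),\qquad
F(y)=F_0(y)-4\psi(\ell(y)).
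$$

**Lemma 14.** *The function $F$ is $(13/\rho)$-smooth and $\frac12$-PL. Its unique minimizer is $u$, with value $F^*=-\frac12-\frac{17}2\rho$. It satisfies $F(y)-F^*\le2\|y-u\|^2$ for all $y$. If $\|y\|\ge10\rho$ and $\langle u,y\rangle\le\|y\|/4$, then $F$ and $F_0$ have the same value and gradient at $y$.*

*Proof.* Both $\nabla H$ and $\psi'$ are bounded by 1 and are $(1/\rho)$-Lipschitz. So $\|\nabla\ell\|\le3/2$, and $\nabla F$ is Lipschitz with constant at most

$$
1+\frac1\rho+4\Big(\frac9{4\rho}+\frac1{2\rho}\Big)\le\frac{13}\rho .
$$

For $\|y\|\le\rho$ we have $\ell(y)\ge-\rho-\rho/4+9\rho/4=\rho$. For $\|y\|\ge\rho$ we have

$$
\ell(y)=\langle u,y\rangle-\tfrac12\|y\|+\tfrac52\rho. \tag{4}
$$

Under the hypotheses of the last claim, (4) gives $\ell(y)\le0$, which proves that claim.

Now consider the 1-strongly convex function

$$
F_1(y)=F_0(y)-4\big(\ell(y)-\rho/2\big)=\tfrac12\|y\|^2+3H(y)-4\langle u,y\rangle-7\rho .
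$$

It has $\nabla F_1(u)=0$ and $F_1(u)=F^*$. Since $\psi(t)\ge t-\rho/2$ and $H(y)\le(1+\|y\|^2-\rho)/2$, we get

$$
F(y)\le F_1(y)\le F^*+2\|y-u\|^2 .
$$

*The region $\ell\ge\rho$.* By (4), this region contains $u$. Here $F$ and $F_1$ have the same value and gradient. So $F>F^*$ except at $u$, and $\|\nabla F\|^2\ge2(F-F^*)$.

*The region $\ell<\rho$.* Here $F\ge-2\rho>F^*$. Also $R=\|y\|$ exceeds $\rho$, and (4) gives $\langle u,y\rangle\le R/2$. With $p=\psi'(\ell(y))\ge0$, the radial derivative is

$$
\langle\nabla F(y),y/R\rangle=R+1+2p-4p\,\langle u,y\rangle/R\ge R+1 .
$$

Since $F\le F_0$ and $8\rho\le1/2$,

$$
F(y)-F^*\le\tfrac12(R+1)^2+8\rho\le(R+1)^2\le\|\nabla F(y)\|^2 .
$$

Together, the two regions give uniqueness of the minimizer and the PL inequality. ∎

*Proof of Theorem 5(a).* If $\kappa<416$, then $\delta\ge30\delta_\star/\sqrt\kappa$ and $\delta\ge6\delta_\star$, so part (b) applies.

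Otherwise, let $\rho=26/\kappa\le1/16$ and $\lambda=2\sqrt n\,\delta_\star$. Choose $u$ uniformly from the unit sphere, and put

$$
f(x)=2\alpha\lambda^2F\big((x-c)/\lambda\big).
$$

Define $f_0$ in the same way from $F_0$. By Lemma 14, $f$ is $\beta$-smooth and $\alpha$-PL, with unique minimizer $x^*=c+\lambda u$. It satisfies $f(x)-f^*\le4\alpha\|x-x^*\|^2$, so (2) gives

$$
f_{\delta_\star}\le f^*+\alpha n\delta_\star^2/3 .
$$

For $x\in\mathcal G_\delta$, Lemma 12 shows that $y=(x-c)/\lambda$ has $\|y\|\ge\delta/(10\delta_\star)\ge10\rho$. The spherical cap bound [16, Lemma 2.2] states that $\Pr(\langle u,y\rangle\ge t\|y\|)\le e^{-nt^2/2}$. With $t=1/4$, it shows that Lemma 13 applies.

We have $f_0\ge0$ and $f^*\le-\alpha\lambda^2$. So with probability at least $1/2$, $f(\hat x)-f^*\ge4\alpha n\delta_\star^2$. Therefore

$$
\mathbb Ef(\hat x)\ge f^*+2\alpha n\delta_\star^2\ge f_{\delta_\star}+\alpha n\delta_\star^2 .\qquad∎
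$$

The difficulty does not come from a distant starting point. In all three constructions, $f(c)-f^*\le16\alpha n\delta_\star^2$.

### B.4 The Number of Steps

The next lemma is a version of the Fisher information inequality of Wu, Wang and Deng [10]. We prove it in Section B.5 for completeness.

**Lemma 15.** *Let $Z_1,\dots,Z_T$ be independent $N(0,I_n)$ vectors. Let $M_0$ be constant, and let each $M_t$ be a function of $(M_{t-1},Z_t)$ that takes at most $e^S$ values. Then*

$$
V:=\mathbb E\Big\|\mathbb E\Big[\sum_{j=1}^TZ_j\,\Big|\,M_T\Big]\Big\|^2\le\min\Big\{nT,\ \frac{8TS}{\ln(T+1)}\Big\}.
$$

A grid method has infinitely many states, so the lemma does not apply to it directly. We choose the oracle so that only finitely many states are informative.

*Proof of Theorem 6.* Dividing $f$ and $g$ by $\alpha$, we may assume $\alpha=1$.

*The instances.* Let $\tau^2=16\pi^2\varepsilon/n$. Draw the coordinates of $\theta$ independently from the density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$, whose Fisher information is $\pi^2/\tau^2$.

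Fix a smooth function $\chi$ equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. Put $\Psi(x)=\chi(\|x\|^2/R^2)\,x$. Direct differentiation gives a constant $C_0\ge1$, depending only on $\chi$, such that $\|D\Psi\|_{\rm op}\le C_0$ and $\|\nabla^2\langle\theta,\Psi\rangle\|_{\rm op}\le C_0\|\theta\|/R$. Take $R=C_0\tau\sqrt n$ and $v=\sigma^2/(C_0^2n)$, and define

$$
f_\theta(x)=\|x\|^2-\langle\theta,\Psi(x)\rangle,\qquad
g(x)=2x-D\Psi(x)^{\!\top}X,\qquad X\sim N(\theta,vI_n).
$$

The Hessian of $f_\theta$ has eigenvalues in $[1,3]$, and its minimizer is $\theta/2$. Also $f_\theta(0)-f_\theta^*=\|\theta\|^2/4\le40\varepsilon$. The oracle is unbiased, with variance at most $\sigma^2$.

By strong convexity, the method achieves $\mathbb E\|2x_T-\theta\|^2\le8\varepsilon$. Fix a value of $\omega$ for which this holds on average over $\theta$.

*Reduction to finitely many states.* Let $X_{t+1}=\theta+\sqrt v\,Z_{t+1}$ be the sample used at $x_t$. Let $t'$ be the first time in $\{t,\dots,T\}$ with $\|x_{t'}\|\le2R$. Set $M_t=(t',x_{t'})$, or $M_t=\bot$ if there is no such time.

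Outside this ball $g(x)=2x$, so $M_t$ is a function of $x_t$. If $t'=t$, then $M_t$ and $X_{t+1}$ determine $x_{t+1}$, and hence $M_{t+1}$. Otherwise $M_{t+1}=M_t$. Thus $M_{t+1}$ is a function of $(M_t,X_{t+1})$, and this function does not depend on $\theta$.

By comparing volumes, the ball contains at most $(C(1+\tau/\delta))^n$ points of any shifted grid, for an absolute constant $C$. So for each $\theta$, Lemma 15 applies with

$$
S=O\big(n\ln(2+\tau/\delta)+\ln(T+1)\big).
$$

Let $\hat\theta=2x_T$ if $M_T\ne\bot$, and $\hat\theta=0$ otherwise. This is a function of $M_T$. Since $\|\theta\|\le R$, we have $\|\hat\theta-\theta\|\le\|2x_T-\theta\|$.

*The estimate.* The score of $M_T$ with respect to $\theta$ is $v^{-1/2}\,\mathbb E_\theta[\sum_jZ_j\mid M_T]$. Its Fisher information therefore has trace $V/v$. The van Trees inequality [17] bounds the Bayes risk below by $n^2$ divided by the sum of the traces of the prior information and the average data information. Here it gives

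$$
8\varepsilon\ge\frac{n^2}{n\pi^2/\tau^2+\mathbb EV/v},\qquad\text{so}\qquad
\mathbb EV\ge\frac{n^2v}{16\varepsilon}=\frac{nb}{16C_0^2}.
$$

The first bound of Lemma 15 yields $T\ge b/(16C_0^2)$. For large enough $B_0$, this implies $\ln(T+1)\ge\frac12\ln b$.

If $T>b^2$, the theorem is immediate. Otherwise $\ln(T+1)\le3n$, so $S=O(n\ln(2+\tau/\delta))$. The second bound of Lemma 15 then yields $T=\Omega\big(b\ln b/\ln(2+\tau/\delta)\big)$. Since $\tau=4\pi\sqrt{\varepsilon/n}$, the two lower bounds on $T$ together prove the theorem. ∎

### B.5 Proof of Lemma 15

The bound $V\le nT$ is Jensen's inequality. For the other bound, set $M_t=M_T$ for $t>T$. For $1\le j\le T$ and $t\ge j$, let

$$
W(j,t)=\mathbb E\big\|\mathbb E[Z_j\mid M_{j-1},M_t]\big\|^2 .
$$

*Information cost.* A distribution with mean $z$ has relative entropy at least $\|z\|^2/2$ with respect to $N(0,I_n)$. Since $Z_j$ is independent of $M_{j-1}$,

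$$
\tfrac12W(j,t)\le\mathbb I(Z_j;M_t\mid M_{j-1})=\mathbb H(M_t\mid M_{j-1})-\mathbb H(M_t\mid M_j),
$$

where $\mathbb I$ and $\mathbb H$ denote mutual information and entropy. The right side telescopes in $j$. Hence $\sum_jW(j,t)\le2S$ for every $t$.

*A Markov property.* Let $a<j\le t$. Given $(M_a,M_t)$, the three groups $Z_{\le a}$, $(Z_i)_{a<i\le t}$ and $Z_{>t}$ are independent. Therefore

$$
\mathbb E[Z_j\mid M_i:\ i\le a\text{ or }i\ge t]=\mathbb E[Z_j\mid M_a,M_t]. \tag{5}
$$

*One time scale.* Fix $1\le l\le T$ and an offset $o\in\{0,l\}$. Call the times $o,o+2l,o+4l,\dots$ checkpoints. Let $\mathcal J_o$ be the set of $j\le T$ such that $a<j\le a+l$ for some checkpoint $a$. The sets $\mathcal J_0$ and $\mathcal J_l$ partition $\{1,\dots,T\}$.

The states at the checkpoints determine $M_T$. By (5), the conditional expectation of $\sum_{j\in\mathcal J_o}Z_j$ given these states is $\sum_aU_a$, where

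$$
U_a=\sum_{a<j\le\min(a+l,T)}\mathbb E[Z_j\mid M_a,M_{a+2l}].
$$

Each $U_a$ is determined by $Z_{\le a+2l}$ and has mean zero given $Z_{\le a}$. So the $U_a$ are orthogonal.

For each $j$ in the sum defining $U_a$, we have $a\le j-1$ and $a+2l\ge j+l$. By (5), applied to the times $j-1$ and $j+l$, and by Jensen's inequality, the $j$-th term has second moment at most $W(j,j+l)$. Cauchy–Schwarz gives $\mathbb E\|U_a\|^2\le l\sum_jW(j,j+l)$, where $j$ ranges over the same indices. Conditioning on $M_T$ and combining the two offsets, we obtain

$$
V\le2l\sum_{j=1}^TW(j,j+l).
$$

*All time scales.* Divide by $2l$ and sum over $l=1,\dots,T$. Using the information cost bound,

$$
\frac V2\ln(T+1)\le\sum_{t\le2T}\sum_jW(j,t)\le4TS .\qquad∎
$$
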